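# Sharp Effective Resistance Bounds for Oversquashing in GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing graph neural network (GNN) suffers from oversquashing when the input at one node has little influence on the output at another. Black, Wan, Nayyeri and Wang bounded this influence, measured by a Jacobian, using the effective resistance $R$ between the nodes. Their bound requires a spectral gap and never falls below the trivial Lipschitz bound. In this paper, we find the correct dependence on the resistance under the same assumptions on the network. Our bound holds on every connected graph, has the optimal growth rate per layer, and has Gaussian decay in $R$. At every depth $r\ge 2R+4$, it is optimal up to a polylogarithmic factor. Once the growth rate is divided out, the largest influence possible at any depth between nodes of degrees $d_u,d_v$ and resistance at least $R$ is of exact order
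$$\frac{\sqrt{d_ud_v}}{d_u+d_v+R}\,\log^{1/4}\Big(e+\frac{d_u+R}{d_v}\Big).$$

## 1 Introduction

A message passing GNN computes node features by repeatedly exchanging information along the edges of a graph. When two nodes are separated by a bottleneck, little information may pass between them, even if the network is deep enough for each to see the other. Alon and Yahav (2021) named this problem *oversquashing*. Following Topping et al. (2022), it is usually measured by the norm of the Jacobian $\partial h_u^{(r)}/\partial x_v$ of the feature at $u$ after $r$ layers with respect to the input at $v$.

Black et al. (2023, Theorem 3.3) connected this Jacobian to the *effective resistance* $R_{u,v}$. If the update and message functions have derivatives bounded by $\alpha$ and $\beta\ge1$, and the graph is not bipartite, they proved
$$\Big\|\frac{\partial h_u^{(r)}}{\partial x_v}\Big\|\le(2\alpha\beta)^r\,\frac{d_{\max}}2\Big(\frac2{d_{\min}}\Big(r+1+\frac{\mu^{r+1}}{1-\mu}\Big)-R_{u,v}\Big).\tag{1}$$
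Here $d_{\min}$ and $d_{\max}$ are the smaller and larger of the degrees $d_u,d_v$, and $\mu<1$ bounds the absolute values of the nontrivial eigenvalues of the normalized adjacency matrix. This inequality is a standard justification for resistance-based rewiring. However, its right side is always at least $(2\alpha\beta)^r$ (see Section 3.2). It therefore leaves open how small a large resistance forces the Jacobian to be.

**Contributions.** We answer this question with upper and lower bounds.

- In Section 3, we show that a nonlinear recursion gives the exact worst-case Jacobian on every graph. From it we derive a bound in terms of the depth, the resistance and the two degrees (Theorem 3.2). It improves (1) for every graph, pair of distinct nodes and positive depth.
- In Section 4, we show that the bound is optimal up to a polylogarithmic factor when $r\ge2R+4$, and up to a constant factor when $r$ is large.

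Complete proofs are given in the Appendix.

**More on related work.** Xu et al. (2018) related Jacobians of GNNs to random walks. Di Giovanni et al. (2023) bounded the Jacobian by an entry of a power of the message passing matrix. They also related a difference of expected Jacobians to commute time, under a random activation assumption. Di Giovanni et al. (2024) studied second derivatives and obtained depth requirements involving commute time and the spectrum. Most recently, Ribeiro et al. (2026) extended (1) to sheaves and to bipartite graphs. Their bounds keep the factor $(2\alpha\beta)^r$, a spectral term, and the additive dependence on resistance.

We also borrow from the theory of random walks. Gaussian bounds in the graph distance are due to Varopoulos (1985) and Carne (1985), and Virág (2002) studied the graphs on which a walk reaches a target fastest. Our logarithmic factor comes from nearly deterministic motion on an exponentially large graph. Chiclana (2026) uses such motion to produce concentrated hitting times. Other tools are credited where they are used.

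## 2 Background

### 2.1 Matrices and Voltages of Graphs

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, $m$ edges, adjacency matrix $A$ and degree matrix $D$. Put $L=D-A$, $\hat A=D^{-1/2}AD^{-1/2}$ and $P=D^{-1}A$. For functions on $V$ we use the norms $\|f\|_p^p=\sum_yd_y|f(y)|^p$. The matrix $P$ is a contraction in each of them and is self-adjoint for $p=2$.

Given $u\ne v$, the ***voltage*** $\omega$ is the solution of $L\omega=1_v-1_u$ with $\omega(u)=0$. The ***effective resistance*** is $R_{u,v}=\omega(v)$. The maximum principle gives $0\le\omega\le R_{u,v}$. Moreover, $|\omega(y)-\omega(z)|\le1$ on every edge, because the edges leaving a set $\{\omega>s\}$, with $0\le s<R_{u,v}$, carry positive currents that sum to $1$. We have $1/\min\{d_u,d_v\}\le R_{u,v}\le\operatorname{dist}(u,v)\le m$.

### 2.2 Graph Neural Networks

We use the model of Black et al.:
$$h_y^{(0)}=x_y,\qquad h_y^{(t+1)}=\phi_t\Big(h_y^{(t)},\sum_z\hat A_{yz}\psi_t(h_z^{(t)})\Big).$$
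Fix $\alpha>0$ and $\beta\ge1$. A GNN is ***admissible*** if $\|\nabla\phi_t\|\le\alpha$ and $\|\nabla\psi_t\|\le\beta$ for all $t$, in the operator 2-norm. These are the hypotheses on the network in (1). We write
$$J_r(u,v)=\Big\|\frac{\partial h_u^{(r)}}{\partial x_v}\Big\|,\qquad\Lambda=\alpha\sqrt{1+\beta^2},\qquad\theta=\frac{\beta^2}{1+\beta^2}\in[\tfrac12,1).$$
The letters $c,C$ denote positive constants that depend only on $\beta$ and may change from line to line.

## 3 Effective Resistance and Worst-Case Oversquashing

For $f:V\to[0,\infty)$, define the lazy random walk operator and its quadratic-mean analogue:
$$Qf=(1-\theta)f+\theta Pf,\qquad Tf=\sqrt{(1-\theta)f^2+\theta(Pf)^2}.$$
Let $g_t=T^t1_v$. These functions describe exactly how much influence $v$ can have.

**Lemma 3.1.** *Every admissible GNN satisfies $J_r(u,v)\le\Lambda^r\sqrt{d_u/d_v}\;g_r(u)$. For every $G$ and $v$, there are a smooth admissible GNN with scalar features and an input at which equality holds for all $u$ and $r$.*

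### 3.1 Effective Resistance and the Decay of the Jacobian

For $\kappa\ge0$, let
$$\lambda_\kappa=\sqrt{1+\theta\sinh^2\kappa},\qquad\varphi_\kappa(s)=\cosh(\kappa s)+(d_u-1)\tanh(\kappa/2)\sinh(\kappa s).$$
Since $\lambda_\kappa\le\cosh\kappa\le e^{\kappa^2/2}$, we have
$$\Gamma:=\inf_{\kappa\ge0}\lambda_\kappa^re^{-\kappa R}\le e^{-R^2/(2r)}.$$
Finally, let
$$\Psi=\frac{\sqrt{d_ud_v}\;\Gamma}{d_u+d_v+\min\{R,\,r/R\}+d_ud_vR/r},\qquad\ell=\log^{1/4}\Big(e+\frac{d_u+R}{d_v}\Big).$$

**Theorem 3.2.** *Let $G$ be connected, $u\ne v$, $r\ge1$ and $0<R\le R_{u,v}$. Every admissible GNN satisfies, at every input,*

*(a) $J_r(u,v)\le\Lambda^r\sqrt{d_u/d_v}\;\lambda_\kappa^r/\varphi_\kappa(R)$ for every $\kappa\ge0$;*

*(b) $J_r(u,v)\le C\,\Lambda^r\,\ell\,\Psi$.*

Resistance enters in three ways. Below depth $R^2$, the factor $\Gamma$ gives Gaussian decay. The term $d_ud_vR/r$ limits the rate at which information crosses a bottleneck. A further loss remains at all depths. Indeed, $R\le(1+R^2/r)\min\{R,r/R\}$ and $(1+R^2/r)\Gamma\le2$, so
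$$\Psi\le\frac{2\sqrt{d_ud_v}}{d_u+d_v+R}\qquad\text{for all }r.\tag{2}$$
For example, if $\Lambda\le1$ and $d_u,d_v$ are bounded, then $J_r(u,v)=O(R^{-1}\log^{1/4}R)$ as $R\to\infty$, regardless of the depth and the width.

*Sketch of proof of Theorem 3.2.* By Lemma 3.1, it suffices to bound $g_r(u)$. We use two lemmas. The first compares $g_t$ with a function of the voltage.

**Lemma 3.3.** *Let $0\le a\le R_{u,v}$. Suppose that $g_t(z)\le B$ for all $t\ge0$ and all $z$ with $a\le\omega(z)\le a+1$. Then, for all $\kappa\ge0$, $t\ge0$ and $y$ with $\omega(y)\le a+1$,*
$$g_t(y)\le B\,\lambda_\kappa^t\,\varphi_\kappa(\omega(y))/\varphi_\kappa(a).$$

This gives (a). For (b), we must also show that the signal is diluted as it spreads. For a random walk, this follows from conservation of the mass $\|f\|_1$. The operator $T$ can increase mass, and the second lemma controls this effect uniformly in the graph and the depth.

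**Lemma 3.4.** *For $1<p\le2$, $r\ge0$ and $f\ge0$, we have $\|T^rf\|_p\le C(p-1)^{-1/4}\|f\|_p$.*

Taking $p$ close to $1$ yields a pointwise bound on $g_t$ that holds for all $t$. We then use that bound as $B$ in Lemma 3.3. See Appendix A.4. ∎

**Total influence.** Lemma 3.4 also bounds the combined influence of a node on the whole graph.

**Corollary 3.5.** *Every admissible GNN satisfies $\sum_uJ_r(u,v)\le C\Lambda^r\sqrt{d_v/\min_yd_y}\,\log^{1/4}n$.*

*Proof.* Let $1-1/p=1/(2\log(e+2m))$. Hölder's inequality and Lemma 3.4 give $\|g_r\|_1\le(2m)^{1-1/p}\|g_r\|_p\le Cd_v\log^{1/4}n$. Now sum Lemma 3.1 over $u$. ∎

### 3.2 Comparison with Earlier Bounds

**Comparison with the additive bound.** Let $w=1_u/\sqrt{d_u}-1_v/\sqrt{d_v}$. On a non-bipartite graph, $R_{u,v}=\sum_{i\ge0}w^T\hat A^iw$ (Black et al., 2023, Lemma 3.5). The $i$th term is at most $2\mu^i/d_{\min}$, and the term $i=1$ is at most $0$. For $r\ge1$, the right side of (1) is therefore at least $(2\alpha\beta)^rd_{\max}/d_{\min}$. As $\Lambda\le\sqrt2\alpha\beta$, Theorem 3.2(a) is smaller by a factor of at least $2^{r/2}$ already at $\kappa=0$. The decay in $R$ is a further gain.

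**Comparison with matrix power bounds.** In the present model, the argument of Di Giovanni et al. (2023) gives $J_r(u,v)\le\alpha^r((I+\beta\hat A)^r)_{uv}$. On every fixed graph this grows like $(\alpha(1+\beta))^r$, exponentially faster than $\Lambda^r$. The Carne–Varopoulos bound extracts from it a Gaussian factor in the distance, but that factor tends to $1$ as $r$ grows, whereas (2) persists.

## 4 Attaining the Bound

In this section, fix positive integers $d_u,d_v$ and a real number $R\ge1/\min\{d_u,d_v\}$. We say that $(G,u,v)$ ***realizes*** these parameters if $u$ and $v$ have the given degrees and $R_{u,v}\ge R$. Theorem 3.2 applies to every such triple.

**Theorem 4.1.** *For every $r\ge2R+4$, there are a triple realizing the parameters and a linear admissible GNN with*
$$J_r(u,v)\ge c\,(1+R^2/r)^{-5/2}\,\Lambda^r\,\Psi.$$

The graph consists of two stars joined by paths. We have $R^2/r\le2\log(1/\Psi)$, and (2) gives $\ell^4\le\log(e+4/\Psi^2)$. Hence the worst-case Jacobian is $\Lambda^r\Psi$ up to a factor polylogarithmic in $1/\Psi$. When also $r\ge R^2$, the only gap is $\ell$. The next theorem shows that this factor is needed.

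**Theorem 4.2.** *There are a triple realizing the parameters, an admissible GNN and an input such that, for all sufficiently large $r$,*
$$J_r(u,v)\ge c\,\Lambda^r\,\ell\,\frac{\sqrt{d_ud_v}}{d_u+d_v+R}.$$

Together with Theorem 3.2 and (2), this determines the supremum of $\Lambda^{-r}J_r(u,v)$ over graphs, networks, inputs and depths up to a constant factor.

*Sketch of proof of Theorem 4.2.* Attach hypercubes of dimension $N\asymp\ell^4$ to $v$. For the first $N/4$ steps, the position of a lazy walk from $v$ nearly reveals how often it has moved. An entropy inequality converts this information into a gain of about $1/(4s)$ in a lower bound for $\log\|g_s\|_1$ at step $s$. The mass thus grows by a factor of order $N^{1/4}$, and it then spreads over the graph. See Appendix A.6. ∎

## 5 Concluding Remarks

Effective resistance limits the influence between two nodes multiplicatively and at every depth, with no spectral assumption. Two stars joined by paths are the most favorable graphs for given resistance and degrees, up to polylogarithmic factors.

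**Limitations and future work.** At intermediate depths, a polylogarithmic gap remains between our bounds, and Theorem 4.1 does not cover $R\le r<2R+4$. We have not optimized the dependence of the constants on $\beta$. The lower bounds concern the worst case over graphs and networks, so they do not show that low resistance guarantees large influence in a trained model.

## A Proofs

The value $Tf(y)$ is the Euclidean norm of $(\sqrt{1-\theta}f(y),\sqrt\theta Pf(y))$. Thus $T$ is monotone, positively homogeneous and subadditive on nonnegative functions, and it fixes constants. In particular, $\|g_t\|_\infty$ is nonincreasing and at most $1$. We also use the following properties.

- **(T1)** $Q^tf\le T^tf\le\sqrt{Q^t(f^2)}$.
- **(T2)** If a nonnegative matrix $S$ commutes with $P$, then $T(Sf)\le S(Tf)$.
- **(T3)** For a summable sequence $w\ge0$, write $w(P)=\sum_{k\ge0}w(k)P^k$. Then $T^s(w(P)f)\le w_s(P)f$, where $w_s=\sqrt{\mathrm{bin}_s*w^2}$ and $\mathrm{bin}_s$ is the Binomial$(s,\theta)$ mass function.

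Property (T1) follows from Jensen's inequality and induction. The other two follow from the triangle inequality in $\mathbb R^2$. For (T3), one application of $T$ replaces $w(k)$ by $\sqrt{(1-\theta)w(k)^2+\theta w(k-1)^2}$, with $w(-1)=0$.

Finally, the derivative
$$\delta(\kappa):=\frac{d}{d\kappa}\log\lambda_\kappa=\frac{\theta\sinh\kappa\cosh\kappa}{1+\theta\sinh^2\kappa}$$
tends to $1$ as $\kappa\to\infty$ and satisfies
$$\tfrac12\tanh\kappa\le\delta(\kappa)\le\tanh\kappa.\tag{3}$$

### A.1 Proof of Lemma 3.1

By the chain rule, $\partial h_y^{(t+1)}/\partial x_v$ is $\nabla\phi_t$ times the matrix obtained by stacking $\partial h_y^{(t)}/\partial x_v$ on $\sum_z\hat A_{yz}\nabla\psi_t\,\partial h_z^{(t)}/\partial x_v$. Hence
$$J_{t+1}(y,v)\le\alpha\Big(J_t(y,v)^2+\beta^2\Big(\sum_z\hat A_{yz}J_t(z,v)\Big)^2\Big)^{1/2}.\tag{4}$$
Since $\hat AD^{1/2}=D^{1/2}P$, the functions $\Lambda^t\sqrt{d_y/d_v}\,g_t(y)$ satisfy this recursion with equality. The upper bound follows by induction.

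For equality, take distinct scalar inputs and $\psi_t(h)=\beta h$. Fix a smooth, compactly supported $\chi:\mathbb R^2\to[0,\infty)$ with $\max\|\nabla\chi\|=\|\nabla\chi(0)\|=1$. Necessarily $\chi(0)>0$.

Suppose that the features at layer $t$ are distinct. Then the arguments $\zeta_y\in\mathbb R^2$ of $\phi_t$ at the different vertices are distinct. Choose rotations $O_y$ such that $\partial\zeta_y/\partial x_v$ is a nonnegative multiple of $O_y^T\nabla\chi(0)$. Regarding the points $\zeta_y$ as constants, set
$$\phi_t(\zeta)=\alpha\sum_y\varepsilon_y\,\chi\big(O_y(\zeta-\zeta_y)/\varepsilon_y\big),$$
where the $\varepsilon_y>0$ are distinct and small enough that the summands have disjoint supports. Then $\|\nabla\phi_t\|\le\alpha$, equality holds in (4), and the new features $\alpha\varepsilon_y\chi(0)$ are again distinct. ∎

### A.2 Proof of Lemma 3.3

Let $F=\varphi_\kappa\circ\omega$. We first show that $PF\le(\cosh\kappa)F$ at every vertex other than $v$.

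Let $y\ne u,v$ and $s=\omega(y)$. The voltages of the neighbors of $y$ have mean $s$ and lie in $[\max\{s-1,0\},s+1]$. By convexity, the mean of $\cosh(\kappa\omega)$ over these neighbors is at most
$$\tfrac12\big(\cosh\kappa(s-1)+\cosh\kappa(s+1)\big)=\cosh\kappa\cosh\kappa s.$$
The same argument applies to $\sinh$ if $s\ge1$. If $s<1$, convexity on $[0,s+1]$ bounds the mean of $\sinh(\kappa\omega)$ by
$$\tfrac s{s+1}\sinh\kappa(s+1)\le\cosh\kappa\sinh\kappa s.$$
This last inequality is equivalent to $s\tanh\kappa\le\tanh\kappa s$, which holds by concavity.

The voltages of the neighbors of $u$ are nonnegative and sum to $1$. By convexity,
$$d_uPF(u)\le(d_u-1)\varphi_\kappa(0)+\varphi_\kappa(1)=d_u\cosh\kappa,$$
where we used $\tanh(\kappa/2)\sinh\kappa=\cosh\kappa-1$. As $F(u)=1$, the claim follows. Consequently $TF\le\lambda_\kappa F$ away from $v$.

If $a\le\omega(y)\le a+1$, the conclusion of the lemma follows from the hypothesis. For vertices with $\omega(y)<a$, we induct on $t$. Such a vertex is not $v$, so $g_0(y)=0$, and all its neighbors have voltage at most $a+1$. Thus
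$$g_{t+1}(y)\le B\lambda_\kappa^t\,TF(y)/\varphi_\kappa(a)\le B\lambda_\kappa^{t+1}F(y)/\varphi_\kappa(a).\qquad∎$$

### A.3 Proof of Lemma 3.4

We use the following theorem of Liskevich and Perel'muter (1995): for $1<p<\infty$, a symmetric sub-Markovian semigroup extends to a holomorphic semigroup of contractions of complex $L^p$ in the sector $|\arg z|<\arccos|1-2/p|$.

Apply it to $H_z=e^{z(P-I)}$, and put $M=1/(p-1)\ge1$. The sine of the angle is $2\sqrt{p-1}/p\ge M^{-1/2}$. Cauchy's estimate on the disc of radius $s/\sqrt M$ about $s>0$ gives
$$\|\partial_s^kH_sf\|_p\le k!\,(\sqrt M/s)^k\|f\|_p.\tag{5}$$
Define
$$N(\tau)=\sup\{\|T^rH_\tau f\|_p:\ r\ge0,\ f\ge0,\ \|f\|_p=1\}.$$
This is finite because $G$ is finite, and constant functions show that it is at least $1$. We must prove $N(0)\le CM^{1/4}$. Below, $f\ge0$ has $\|f\|_p=1$, and $t\ge1$ is an integer.

**Step 1: smoothed inputs evolve almost linearly.** Let $F(s)=H_sf$, which is positive for $s>0$. Since $PF=F+F'$, we have pointwise
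$$TF(s)=\sqrt{F^2+2\theta FF'+\theta F'^2}\le F+\theta F'+\frac{F'^2}{2F}\le F(s+\theta)+e_s,$$
where
$$e_s=\int_s^{s+1}|F''|+\frac{F'(s)^2}{2F(s)}.$$

We bound the last term by a local form of the inequality of Glaeser (1963). Put $\eta_0=s/(2\sqrt M)$ and $U=|F''(s)|+\int_{s-\eta_0}^{s+\eta_0}|F'''|$. Then $|F''|\le U$ on $[s-\eta_0,s+\eta_0]$. Taylor's formula and $F(s\pm\eta)\ge0$ give
$$|F'(s)|\le F(s)/\eta+\eta U/2\qquad(0<\eta\le\eta_0).$$
Choosing $\eta=\min\{\eta_0,\sqrt{2F(s)/U}\}$ at each vertex yields $F'^2/(2F)\le U+2F/\eta_0^2$. By (5), $\|e_s\|_p\le CM/s^2$.

By (T2), $T(H_{t+s}f)\le H_{t+s+\theta}f+H_te_s$. Subadditivity and induction on $r$ now give
$$T^rH_{2t}f\le H_{2t+r\theta}f+\sum_{j=0}^{r-1}T^{r-1-j}H_te_{t+j\theta}.$$
Since $\sum_{j\ge0}(t+j\theta)^{-2}\le3/t$, we obtain
$$N(2t)\le1+C_1\frac Mt\,N(t).\tag{6}$$

**Step 2: the first layers smooth the input.** Let $\tau\in\{0,t\}$, and let $\pi_\tau$ be the Poisson$(\tau)$ mass function, so that $H_\tau=\pi_\tau(P)$. Put $a_\tau=t^{1/4}\max_k\sqrt{\pi_\tau(k)}$. Then $a_0=t^{1/4}$, and $a_t\le1$ by Stirling's formula. With $\nu_s=\mathrm{bin}_s*\pi_\tau$, property (T3) gives
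$$T^sH_\tau f\le a_\tau t^{-1/4}\sum_k\sqrt{\nu_s(k)}\,P^kf.\tag{7}$$

For $s\le20t$, the law $\nu_s$ has variance at most $6t$. Cauchy–Schwarz with the weights $1+(k-\theta s-\tau)^2/t$ gives $\sum_k\sqrt{\nu_s(k)}\le Ct^{1/4}$. Hence $\|T^sH_\tau f\|_p\le Ca_\tau$ for these $s$.

Now let $s=20t$ and $k_0=\theta s+\tau\ge10t$. For $\eta=\pm2/\sqrt t$, the quantity $\mathrm{bin}_s(k)e^{\eta(k-\theta s)}$ is a product of two factors. One is a centered moment generating function, which is at most $e^{s\eta^2/8}=e^{10}$. The other is a binomial probability with parameter bounded away from $0$ and $1$, which is at most $C/\sqrt t$. Also $\sum_j\pi_\tau(j)e^{2|j-\tau|/\sqrt t}\le C$. Convolving and taking square roots, we get
$$t^{-1/4}\sqrt{\nu_s(k)}\le Cw(k),\qquad w(k):=t^{-1/2}e^{-|k-k_0|/\sqrt t}.$$
Note that $\sum_kw(k)\le C$ and $\sum_{k<4t}w(k)\le Ce^{-\sqrt t}$.

Put $\tilde w(i)=w(i+2t)$ for $i\ge0$. By Chebyshev's inequality, $\pi_{2t}$ has mass at least $1/2$ within distance $2\sqrt t$ of $2t$. So $(\pi_{2t}*\tilde w)(k)\ge\frac12e^{-2}w(k)$ for $k\ge4t$, and (7) implies
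$$T^{20t}H_\tau f\le Ca_\tau\Big(H_{2t}\,\tilde w(P)f+\sum_{k<4t}w(k)P^kf\Big).$$
Apply any further power of $T$ and use subadditivity. Together with the bound for $s\le20t$, this gives
$$N(\tau)\le C_2\,a_\tau\big(N(2t)+e^{-\sqrt t}N(0)\big).\tag{8}$$

**Step 3: conclusion.** Take $t=\lceil C_3M\rceil$, with $C_3$ so large that $C_1C_2M/t\le\frac12$ and $C_2t^{1/4}e^{-\sqrt t}\le\frac14$. Combining (6) with (8) for $\tau=t$ gives $N(2t)\le2+e^{-\sqrt t}N(0)$. Then (8) for $\tau=0$ gives $N(0)\le2C_2t^{1/4}+\frac12N(0)$. Hence $N(0)\le CM^{1/4}$. ∎

### A.4 Proof of Theorem 3.2

Lemma 3.3 with $a=R$ and $B=1$ gives
$$g_r(u)\le\lambda_\kappa^r/\varphi_\kappa(R).\tag{9}$$
With Lemma 3.1, this proves (a).

For (b), let $1<p\le2$ and $\sigma(t)=\min\{\sqrt t,m\}$. By Lemma 3.4,
$$\|g_t\|_p\le K:=C(p-1)^{-1/4}d_v^{1/p}\qquad\text{for all }t,$$
and $K\ge1$.

**Step 1: a heat kernel bound.** We need the standard estimate
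$$Q^{2t}(y,z)/d_z\le C/\sigma(t)\qquad(t\ge1);\tag{10}$$
compare Lyons and Oveis Gharan (2018). We include a proof. By Cauchy–Schwarz, it suffices to treat $y=z$. Let $f_0=1_y/d_y$, $f=Q^{2t}f_0$ and $a=f(y)=\|Q^tf_0\|_2^2$. The spectrum of $Q$ lies in $[1-2\theta,1]$, where $(1-x)x^{2t}\le C/t$. Therefore
$$\sum_{\{z,z'\}\in E}(f(z)-f(z'))^2=\theta^{-1}\langle f,(I-Q)f\rangle\le Ca/t.$$
As $\|f\|_1=1$, the set $\{f>a/2\}$ has total degree at most $2/a$. If it is all of $V$, then $a\le1/m$. Otherwise, a path with at most $2/a$ edges leads from $y$ out of this set. Cauchy–Schwarz along the path gives $a^2/4\le(2/a)(Ca/t)$. This proves (10).

**Step 2: decay in time.** We use an extrapolation argument in the manner of Coulhon (1990). For even $t\ge2$, (T1) and (10) give
$$\|g_{2t}\|_\infty^2\le\frac C{\sigma(t)}\|g_t\|_2^2\le\frac{CK^p}{\sigma(t)}\|g_t\|_\infty^{2-p}.$$
Let $S=\sup_{j\ge0}\sigma(2^j)\|g_{2^j}\|_\infty^p/K^p$, which is at most $m$. Raising the last display to the power $p/2$ shows that $S\le\max\{\sqrt2,CS^{1-p/2}\}$. Since $0\le1-p/2\le1/2$, we get $S\le C$. By monotonicity of $\|g_t\|_\infty$,
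$$\|g_t\|_\infty\le CK\sigma(t)^{-1/p}\qquad(t\ge1).\tag{11}$$

**Step 3: decay in voltage.** Let $\rho(y)=\max\{R-\omega(y),0\}$, which is at most $m$, and let
$$W=\sup_{t,y}\rho(y)^{1/p}g_t(y)<\infty.$$
Terms with $t=0$ vanish, so fix $t\ge1$ and $y$, and write $\rho=\rho(y)$.

If $\rho\le8\sqrt t$, then $\rho\le8\sigma(t)$, and (11) gives $\rho^{1/p}g_t(y)\le CK$.

If $\rho>8\sqrt t$, apply Lemma 3.3 with $a=\omega(y)+\rho/2$ and $\kappa=t^{-1/2}$. Every $z$ with $a\le\omega(z)\le a+1$ has $\rho(z)\ge\rho/2-1\ge\rho/4$, so we may take $B=4W\rho^{-1/p}$. The addition formulas give $\varphi_\kappa(s+b)\ge\varphi_\kappa(s)\cosh\kappa b$ for $s,b\ge0$. Hence
$$\rho^{1/p}g_t(y)\le4We^{1/2}/\cosh4\le W/2.$$

The two cases show that $W\le CK$. We also have $d_ug_t(u)^p\le K^p$.

Now choose $1-1/p=1/(2\ell^4)$. Then $Kb^{-1/p}\le C\ell d_v/b$ for $0<b\le d_u+R$. Using $g_t\le1$ as well, we obtain for all $t$ and $y$
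$$g_t(y)\le\frac{C\ell d_v}{d_v+\rho(y)},\qquad g_t(u)\le\frac{C\ell d_v}{d_u+d_v+R}.\tag{12}$$

**Step 4: conclusion.** Put $w=\min\{R,r/R\}$. By Lemma 3.1, it remains to show that
$$g_r(u)\le\frac{C\ell d_v\Gamma}{d_u+d_v+w+d_ud_vR/r}.\tag{13}$$
If $r<R$, then $r<\operatorname{dist}(u,v)$ and $g_r(u)=0$. So assume $r\ge R$.

*Case $r\ge R^2$.* Let $S_r$ be the walk on $\mathbb Z$ that steps by $+1$ and by $-1$ with probability $\theta/2$ each, and otherwise stays put. Since $\lambda_\kappa\ge1-\theta+\theta\cosh\kappa$, Chernoff's bound gives $\Gamma\ge\Pr(S_r\ge\sqrt r)$. This probability is positive for all $r$ and has a positive limit, so $\Gamma\ge c$.

For $\kappa=r^{-1/2}$, we have
$$\varphi_\kappa(R)\ge1+\frac{(d_u-1)R}{3r}\ge\frac{d_uR}{3r}.$$
Thus (9) gives $g_r(u)\le Cr/(d_uR)$. Together with (12), this proves (13).

*Case $R\le r<R^2$.* Here $w=r/R\in[1,R)$. The logarithmic derivative of $\lambda_\kappa^re^{-\kappa R}$ is $r(\delta(\kappa)-1/w)$. By (3), the infimum defining $\Gamma$ may be restricted to $\kappa\ge1/w$. If $w\ge4$, it may also be restricted to $\kappa\le4/w$. Fix such a $\kappa$.

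Let $a=R-w/2$ if $w\ge4$, and $a=R$ otherwise. Lemma 3.3 applies with $B=C\ell d_v/(d_v+w)$, by (12) in the first case and by $g_t\le1$ in the second. Moreover, $\kappa a\ge1/2$, $\kappa(R-a)\le2$ and $\tanh(\kappa/2)\ge1/(3w)$. Hence $\varphi_\kappa(a)\ge ce^{\kappa R}(1+d_u/w)$, and
$$g_r(u)\le\frac{C\ell d_v\,\lambda_\kappa^re^{-\kappa R}}{(d_v+w)(1+d_u/w)}.$$
The denominator equals that of (13). Taking the infimum over $\kappa$ finishes the proof. ∎

### A.5 Proof of Theorem 4.1

**The graph.** Join $u$ and $v$ by $k$ internally disjoint paths of length $b$. We take $(k,b)=(1,\lceil R\rceil)$ if $R\ge1$, and $(k,b)=(\lfloor1/R\rfloor,2)$ otherwise. Add leaves at $u$ and $v$ to reach the required degrees. Then $R_{u,v}=b/k\in[R,4R]$ and $m\le d_u+d_v+R$.

**The network.** Put $\xi=1+R^2/r$, $s=\lfloor\min\{r/4,r^2/b^2\}\rfloor$ and $t=r-s$. Since $r\ge\max\{2b,4\}$, we have $s\ge\max\{1,cr/\xi\}$ and $b/t\le2/3$. Let $\kappa$ be the least solution of $\delta(\kappa)=b/t$. Then $\kappa\le C$, so (3) gives $\kappa\le Cb/r$. In particular, $\kappa^2s\le C$.

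With $\gamma=\cosh\kappa$, use in every layer
$$\psi(h)=\beta h,\qquad\phi(h,h')=\alpha(h+\beta\gamma h')/\sqrt{1+\beta^2\gamma^2}.$$
This network is admissible, and $J_r(u,v)=Z^r\sqrt{d_u/d_v}\,\tilde Q^r(u,v)$, where
$$\tilde Q=(1-\vartheta)I+\vartheta P,\qquad\vartheta=\frac{\beta^2\gamma}{1+\beta^2\gamma}\in[\tfrac12,1-c],\qquad Z=\frac{\alpha(1+\beta^2\gamma)}{\sqrt{1+\beta^2\gamma^2}}\ge\frac\Lambda\gamma.$$
Both $J_r$ and $\Psi$ are symmetric in $u$ and $v$, so assume $d_u\le d_v$.

**Decomposing the walk.** Run the chain $\tilde Q$ from $u$ until it hits $v$. Let $\tau_1$ count its steps from interior vertices of the paths, and let $\tau_2$ count its steps from $u$ and the leaves at $u$. Holding steps are included in both counts.

Conditionally on the number of entries from $u$ into the paths, $\tau_1$ and $\tau_2$ are independent, and each is stochastically increasing in that number. By Chebyshev's association inequality,
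$$\Pr(\tau_1+\tau_2\le r)\ge\Pr(\tau_1\le t)\Pr(\tau_2\le s).$$
Also $\tilde Q^i(v,v)\ge(1-\vartheta)d_v/(2m)$ for all $i$. For even $i$ this follows from the spectral theorem, and for odd $i$ from one holding step. Thus
$$J_r(u,v)\ge c\,\frac{\sqrt{d_ud_v}}{d_v+R}\,Z^r\Pr(\tau_1\le t)\Pr(\tau_2\le s).\tag{14}$$

**Time near $u$.** The number $N$ of steps taken from $u$ is geometric with parameter $\vartheta k/(d_ub)\ge1/(8d_uR)$. A stay at a leaf has mean length at most $2$, so $\mathbb E[\tau_2-1\mid N]\le3(N-1)$. By Markov's inequality,
$$\Pr(\tau_2\le s)\ge\tfrac12\Pr(N\le1+s/6)\ge\frac c{1+\xi d_uR/r}.$$

**Time on the paths.** Let $S_t$ be the lazy walk on $\mathbb Z$, started at $0$, that moves with probability $\vartheta$. The variable $\tau_1$ has the law of the time that $|S|$ spends in $\{1,\dots,b-1\}$ before hitting $b$. So $\Pr(\tau_1\le t)\ge\Pr(S_t\ge b)$.

Let $\Pr_\kappa$ be the law under which the probability of a step $j\in\{-1,0,1\}$ is reweighted by $e^{\kappa j}$. Under it, the steps have mean $\delta(\kappa)=b/t$. Since $Z(1-\vartheta+\vartheta\gamma)=\Lambda\lambda_\kappa$,
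$$Z^t\Pr(S_t=i)=(\Lambda\lambda_\kappa)^te^{-\kappa i}\Pr\nolimits_\kappa(S_t=i).$$
All three reweighted step probabilities are at least $c$, so the local central limit theorem applies uniformly. It gives $\Pr_\kappa(S_t=i)\ge c/\sqrt t$ for $b\le i\le b+c\sqrt t$. For bounded $t$ and small $c$, this range contains only $i=b$, and the bound is immediate.

Summing over $i$, and using $b\le R+2$, $\lambda_\kappa\le\gamma$, $\gamma^s\le C$ and $\kappa\sqrt t\le C\sqrt\xi$, we get
$$Z^r\Pr(S_t\ge b)\ge\frac{c\,(\Lambda/\gamma)^s(\Lambda\lambda_\kappa)^te^{-\kappa b}}{1+\kappa\sqrt t}\ge c\,\xi^{-1/2}\Lambda^r\Gamma.$$

Substitute both estimates in (14). The theorem follows because
$$(d_v+R)(1+\xi d_uR/r)\le\xi^2\big(d_u+d_v+\min\{R,r/R\}+d_ud_vR/r\big).\qquad∎$$

### A.6 Proof of Theorem 4.2

**The graph.** Let $N=\max\{4,\lfloor\log_4(e+(d_u+R)/d_v)\rfloor\}$, so that $N\ge c\ell^4$. Take $d_v$ disjoint hypercubes $\{0,1\}^N$ and join $v$ to the origin of each. Join the all-ones vertex of one cube to $u$ by a path of length $\lceil R\rceil$, and add $d_u-1$ leaves at $u$. This realizes the parameters, with $m\le C(d_u+d_v+R)$.

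Let $s_0=\lfloor N/4\rfloor$. We will prove that
$$\|g_{s_0}\|_1\ge cd_vN^{1/4}.\tag{15}$$
By (T1), $g_r(u)\ge Q^{r-s_0}g_{s_0}(u)$, and the right side tends to $\|g_{s_0}\|_1/(2m)$. So (15) and the equality case of Lemma 3.1 imply the theorem.

**An entropy inequality.** Let $X_s$ be the chain $Q$ started at $v$. Generate it from a simple random walk and independent Bernoulli$(\theta)$ variables that decide whether each step is a move. Let $K_s$ be the number of moves among the first $s$ steps. With $f_s=Q^s1_v$, reversibility gives $\Pr(X_s=y)=d_yf_s(y)/d_v$. By (T1), $f_s$ and $g_s$ have the same support. Define
$$\eta_s=\Pr(\text{step }s\text{ is a move}\mid X_s)=\frac{\theta Pf_{s-1}(X_s)}{f_s(X_s)}=\frac{\mathbb E[K_s\mid X_s]}s,$$
where the last equality follows from exchangeability of the Bernoulli variables. At the vertex $X_s$, omitting terms of weight zero,
$$\Big(\frac{g_s}{f_s}\Big)^2=(1-\eta_s)\,\frac{1-\eta_s}{1-\theta}\Big(\frac{g_{s-1}}{f_{s-1}}\Big)^2+\eta_s\,\frac{\eta_s}\theta\Big(\frac{Pg_{s-1}}{Pf_{s-1}}\Big)^2.$$
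By reversibility, the last ratio is the conditional mean of $(g_{s-1}/f_{s-1})(X_{s-1})$, given $X_s$ and that step $s$ is a move.

Put $I_s=\mathbb E\log(g_s/f_s)(X_s)$, so that $I_0=0$. Concavity of the logarithm gives
$$I_s\ge I_{s-1}+\tfrac12\mathbb E\,\mathrm{KL}(\eta_s\|\theta),\qquad\|g_s\|_1\ge d_ve^{I_s}.\tag{16}$$
Here
$$\mathrm{KL}(\eta\|\theta)=\eta\log\frac\eta\theta+(1-\eta)\log\frac{1-\eta}{1-\theta}\ge\frac{(\eta-\theta)^2}{2\theta(1-\theta)}-C|\eta-\theta|^3.\tag{17}$$
The inequality holds near $\theta$ by Taylor's formula, and elsewhere on $[0,1]$ because the left side is nonnegative.

**The variance of $\eta_s$.** Let $1\le s\le s_0$. Write $Y_s=\operatorname{dist}(v,X_s)=K_s-2B_s$, where $B_s$ counts the moves towards $v$. A move from distance $j\le s_0$ goes towards $v$ with probability $q(j)$, where $q(0)=0$, $q(1)=1/(N+1)$, and $q(j)=(j-1)/N$ for $j\ge2$. In all cases, $0\le j/N-q(j)\le1/N$.

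The process $B_s-\theta\sum_{i<s}q(Y_i)$ is a martingale with second moment at most $\sum_{i<s}\mathbb Eq(Y_i)\le s^2/N$. Let $\Sigma$ be the largest standard deviation of $B_0,\dots,B_s$. For $i\le s$, the standard deviation of $q(Y_i)$ is at most $(\sqrt s/2+2\Sigma+1)/N$. Therefore
$$\Sigma\le\frac s{\sqrt N}+\frac sN\Big(\frac32\sqrt s+2\Sigma\Big).$$
As $s\le N/4$, this gives $\Sigma\le4s/\sqrt N$. Since $X_s$ determines $Y_s$,
$$\mathbb E\operatorname{Var}(K_s\mid X_s)\le4\operatorname{Var}B_s\le64s^2/N.$$
We have $\mathbb E\eta_s=\theta$. The law of total variance and conditional Jensen's inequality give
$$\operatorname{Var}\eta_s\ge\frac{\theta(1-\theta)}s-\frac{64}N,\qquad\mathbb E|\eta_s-\theta|^3\le\mathbb E|K_s/s-\theta|^3\le Cs^{-3/2}.$$

By (16) and (17),
$$I_s-I_{s-1}\ge\frac1{4s}-\frac CN-\frac C{s^{3/2}}.$$
Summing over $s\le s_0$ gives $I_{s_0}\ge\frac14\log N-C$, and (16) then yields (15). ∎
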